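\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\DeclarePairedDelimiter\ket{\lvert}{\rangle}
\DeclarePairedDelimiter\bra{\langle}{\rvert}
\newcommand{\kett}[1]{|#1\rangle\!\rangle}
\newcommand{\bbra}[1]{\langle\!\langle#1|}
\newcommand{\E}{\mathop{\bf E\/}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\HA}{\mathcal{H}_{\mathrm{A}}}
\newcommand{\HB}{\mathcal{H}_{\mathrm{B}}}
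\newcommand{\Hanc}{\mathcal{H}_{\mathrm{anc}}}
\newcommand{\uPhi}{\underline{\Phi}}
\newcommand{\Design}{\textsc{Design}}

\title{Optimal quantum channel tomography\\ without a Kraus rank promise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known optimal algorithms for quantum channel tomography need an exact bound on the Kraus rank, which arbitrarily weak noise destroys. In this paper, we remove this promise. We give one adaptive algorithm that, with $n$ queries, learns every channel $\calE$ with input dimension $d_1$ and output dimension $d_2$ to within diamond norm error
\[
O\Big(\max_\tau \sum\nolimits_i \min\Big\{p_i(\tau),\sqrt{p_i(\tau)\,d_1d_2/n}\Big\}\Big),
\]
where $p_i(\tau)$ are the eigenvalues of the environment state on input $\tau$. In particular, if $\calE$ is $\eta$-close to a channel of Kraus rank $r$, then $O(rd_1d_2/\varepsilon^2)$ queries give error $O(\eta)+\varepsilon$. When $rd_2>d_1$, this query count is optimal even for $\eta=0$.

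For $d_2\geq 64$, we also prove a lower bound around each individual channel. It matches the displayed error up to a universal constant if $d_2\geq 2d_1$, or if $d_1=d_2$ and $\calE$ is at constant distance from the unitary channels. In the remaining cases it matches up to a constant factor and an additive $O(d_1/\sqrt n)$.
\end{abstract}

\section{Introduction}

Quantum channel tomography asks for a classical description of an unknown channel $\calE$, accurate in diamond norm, from as few queries as possible. Its complexity is now known for channels with input dimension $d_1$, output dimension $d_2\geq2$ and Kraus rank at most $r\leq d_1d_2$.

For states ($d_1=1$), it was determined in~\cite{HHJ17,OW16,SSW25}, and for unitary channels in~\cite{HKOT23}. For general channels, Mele and Bittel~\cite{MB25} and Chen, Yu, and Zhang~\cite{CYZ25} achieved error $\varepsilon$ with $O(rd_1d_2/\varepsilon^2)$ queries. Following Oufkir and Girardi~\cite{OG26}, Chen, Zhang, and Yu~\cite{CZY26} proved a matching lower bound for $rd_2\geq 2d_1$, and Chen and Oufkir~\cite{CO26b} extended it to all $rd_2>d_1$. On the boundary $rd_2=d_1$, the complexity is $\Theta(rd_1d_2/\varepsilon)$~\cite{CGO26,HLY26}.

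The Kraus rank, however, is not a stable quantity. Any amount of depolarizing noise raises it to $d_1d_2$, and the bounds above then only give $O(d_1^2d_2^2/\varepsilon^2)$. Continuity hardly helps: it extends the guarantee of an $n$-query algorithm only to channels within distance $O(1/n)$ of the promised class.

For states, principal component analysis resolves this problem~\cite{OW16}: one learns the large eigenvalues and discards the rest. Doing the same to the Choi state of a channel fails in diamond norm. A Kraus operator supported on one input vector has weight at most $1/d_1$ in the Choi state, yet it can determine the entire output on that vector.

This leaves two questions. Does the optimal query complexity survive when the Kraus rank is only approximately small? And which property of a given channel determines how hard it is to learn? In this paper, we answer the first question affirmatively, and we answer the second away from the boundary.

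\subsection{Main results}

Let $V$ be a Stinespring isometry of $\calE$. For an input state $\tau$, let $p_1(\tau)\geq p_2(\tau)\geq\cdots$ be the eigenvalues of the environment state $\tr_{\HB}(V\tau V^\dag)$, padded with zeros. Equivalently, they are the eigenvalues of the output of $\calE\otimes\mathcal{I}$ on a purification of $\tau$. We define the \emph{noise profile} of $\calE$ by
\[
\Phi_\calE(\lambda)\coloneqq\max_\tau\sum_i f_\lambda(p_i(\tau)),\qquad f_\lambda(p)\coloneqq\min\{p,\sqrt{\lambda p}\},\qquad \lambda>0.
\]

\begin{theorem}[Upper bound for every channel, Theorem~\ref{thm:upper} restated]\label{thm:main-upper}
There is an algorithm that, given only $d_1,d_2,n$, makes at most $n$ queries to an arbitrary channel $\calE$ and outputs a channel $\widehat\calE$ and a number $\widehat\varepsilon$ such that, with probability at least $0.9$,
\[
\|\widehat\calE-\calE\|_\diamond\leq\widehat\varepsilon\leq O\big(\Phi_\calE(d_1d_2/n)\big).
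\]
\end{theorem}

Thus the algorithm also certifies its own error. As a first consequence, the exact rank promise is unnecessary.

\begin{corollary}[Agnostic tomography]\label{cor:agnostic}
For $r\geq d_1/d_2$, let $\eta_r$ be the diamond distance from $\calE$ to the channels of Kraus rank at most $r$. The error in Theorem~\ref{thm:main-upper} is
\[
O\Big(\min_r\Big\{\eta_r+\sqrt{rd_1d_2/n}\Big\}\Big).
\]
In particular, $O(rd_1d_2/\varepsilon^2)$ queries suffice to find a channel of Kraus rank at most $r$ within distance $O(\eta_r)+\varepsilon$ of $\calE$.
\end{corollary}

For $d_2\geq2$, $d_1/d_2<r\leq d_1d_2$ and small $\varepsilon$, this query count is optimal already when $\eta_r=0$~\cite{CZY26,CO26b}.

For example, take an unknown unitary on $N$ qubits, followed by independent depolarizing errors of probability $0.01$ per qubit, and let $d=2^N$. The Kraus rank is $d^2$, so the earlier bounds are of order $d^4$. All but an $o(1)$ fraction of the probability lies on $d^{0.1}$ error patterns. Hence, for fixed $\varepsilon$ and large $N$, our algorithm needs only $O(d^{2.1})$ queries, without being told anything about the noise.

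Since $f_\lambda(p)\leq\sqrt{\lambda p}$, the rank can also be replaced by a continuous quantity. This is the exponential of the largest R\'enyi-$\frac12$ entropy of the environment.

\begin{corollary}[Effective Kraus rank]
The error in Theorem~\ref{thm:main-upper} is at most $\varepsilon$ after $O(r_{\mathrm{eff}}\,d_1d_2/\varepsilon^2)$ queries, where $r_{\mathrm{eff}}\coloneqq\max_\tau\big(\sum_i\sqrt{p_i(\tau)}\big)^2$ is at most the Kraus rank.
\end{corollary}

Our second theorem is a lower bound around any prescribed channel. Let $\calN(\calE,n)$ be the set of channels $\calF$ such that
\begin{enumerate}
\item[(N1)] the Kraus rank of $\calF$ is at most that of $\calE$;
\item[(N2)] $\frac13\Phi_\calE(\mu)\leq\Phi_\calF(\mu)\leq3\Phi_\calE(\mu)$ for all $\mu>0$;
\item[(N3)] $\|\calF-\calE\|_\diamond\leq C_0\,\Phi_\calE(d_1d_2/n)$, for a sufficiently large universal constant $C_0$.
\end{enumerate}
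The first two conditions prevent us from creating hardness by adding noise to $\calE$. Put $r_0\coloneqq\lceil 2d_1/d_2\rceil$ and define the clipped profile
\[
\uPhi_\calE(\lambda)\coloneqq\max_\tau\sum_i f_\lambda\big(\min\{p_i(\tau),p_{r_0}(\tau)\}\big).
\]

\begin{theorem}[Lower bound around every channel, Theorem~\ref{thm:lower} restated]\label{thm:main-lower}
Let $d_2\geq64$. For every $\calE$ and $n$, any adaptive coherent algorithm with $n$ queries, even one that knows $\calE$, has diamond norm error $\Omega(\uPhi_\calE(d_1d_2/n))$ with probability more than $1/2$ on some $\calF\in\calN(\calE,n)$.
\end{theorem}

\begin{corollary}[Instance optimality]\label{cor:instance}
Let $d_2\geq64$. Suppose that $d_2\geq2d_1$, or that $d_1=d_2$ and $\calE$ has diamond distance $\Omega(1)$ from every unitary channel. Then, for every $n$, the least error that $n$ queries can guarantee on $\calN(\calE,n)$ with probability $2/3$ is
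\[
\Theta\big(\Phi_\calE(d_1d_2/n)\big).
\]
For all dimensions and all channels, $\Phi_\calE(d_1d_2/n)\leq\uPhi_\calE(d_1d_2/n)+d_1\sqrt{2/n}$.
\end{corollary}

The case $d_1=1$ shows that the optimal trace norm error around a state with spectrum $p$ in dimension $d\geq64$ is $\Theta(\sum_i\min\{p_i,\sqrt{p_id/n}\})$. Table~\ref{tab:summary} summarizes the results.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|}
\hline
Channel & Achievable error & Lower bound\\ \hline
Kraus rank $\leq r$ & $O(\sqrt{r\lambda})$~\cite{MB25,CYZ25} & $\Omega(\sqrt{r\lambda})$~\cite{CZY26,CO26b}\\ \hline
$\eta$-close to rank $r$ & $O(\eta+\sqrt{r\lambda})$ \textbf{This work} & $\Omega(\sqrt{r\lambda})$ from the first row\\ \hline
Any given $\calE$ & $O(\Phi_\calE(\lambda))$ \textbf{This work} & $\Omega(\uPhi_\calE(\lambda))$ \textbf{This work}\\ \hline
\end{tabular}
\caption{Diamond norm error after $n$ queries, where $\lambda=d_1d_2/n$. The first two lower bounds assume $d_2\geq 2$, $d_1/d_2<r\leq d_1d_2$ and $r\lambda\leq1$. The last holds on $\calN(\calE,n)$ for $d_2\geq64$.}
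\label{tab:summary}
\end{table}

The upper bound rests on the fact that every channel has one input state whose principal components serve all inputs at once. This state depends on the unknown channel, and the main difficulty is to find it without losing a logarithmic factor. Our search handles most input directions in a constant number of experiments and recurses on the others, where experiments are cheaper. An averaging argument keeps the losses summable over the recursion. The lower bound perturbs the Stinespring isometry separately in each spectral block of the environment, and shows that the errors from different blocks add.

\subsection{Related work}

For $d_1=1$, Corollary~\ref{cor:agnostic} is due to O'Donnell and Wright~\cite{OW16}. The classical counterpart of the noise profile is $\sum_i\min\{p_i,\sqrt{p_i/n}\}$, which describes the $\ell_1$ error of the empirical distribution~\cite{BK13}.

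Our measurements use the random purification channel of Tang, Wright, and Zhandry~\cite{TWZ25}. Its use for state tomography is due to Pelecanos, Spilecki, Tang, and Wright~\cite{PSTW25}, and related reductions underlie~\cite{MB25,CYZ25}. Chen and Oufkir~\cite{CO26a} update the input state in $O(\log d_1)$ rounds, for incoherent tomography under an exact rank promise.

Lemma~\ref{lem:duality} is an analogue of the Kiefer--Wolfowitz theorem in optimal design~\cite{KW60}. Classical designs can be approximated by logarithmically many multiplicative updates~\cite{CCLY19}. To avoid that logarithm, we borrow from Clarkson~\cite{Cla95} the idea of recursing on violated constraints.

Each block of our hard instance is a ``hard'' isometry set of~\cite{CZY26}, and Lemma~\ref{lem:comb} is a slight sharpening of the comb inequality proved there.

\subsection{Discussion}

Some gap between Theorems~\ref{thm:main-upper} and~\ref{thm:main-lower} near the boundary is unavoidable. If $\calE$ is unitary, then $\calN(\calE,n)$ consists of unitary channels, which can be learned with Heisenberg scaling~\cite{HKOT23}. A formula covering this effect for every channel remains open.

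We also do not know whether adaptivity is necessary, or whether the factor in front of $\eta_r$ can be reduced to $1$. Our universal constants are large, and we make no claim about running time.

\section{Preliminaries}

\subsection{Notation}

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms, $\sqsubseteq$ for the L\"owner order, and $\kett{X}=\sum_{ij}X_{ij}\ket i\ket j$. The projector onto a subspace $\calS$ is $\Pi_\calS$. An operator inequality holds \emph{on $\calS$} if it holds after compression to $\calS$. Two operators are \emph{within a factor $c$} if $c^{-1}Y\sqsubseteq X\sqsubseteq cY$.

A \emph{Gaussian} matrix has independent standard complex normal entries, with $\E|G_{ij}|^2=1$. All implicit constants are universal. Standard facts on operator monotonicity and concavity can be found in~\cite{Bha97}. Throughout,
\[
D\coloneqq d_1d_2,\qquad\lambda_0\coloneqq\min\{1,d_2/d_1\}.
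\]

\subsection{Quantum channels and testers}

Let $\HA\cong\mathbb{C}^{d_1}$ and $\HB\cong\mathbb{C}^{d_2}$. Operators on an ancilla space $\Hanc$ are extended by the identity on $\HB$. For $W,W':\HA\to\HB\otimes\Hanc$, put $\calT_{W,W'}\coloneqq\tr_{\Hanc}(W(\cdot)W'^\dag)$. For every $R$ on $\Hanc$,
\begin{equation}\label{eq:T}
\|\calT_{W,W'}\|_\diamond\leq\|W\|\,\|W'\|,\qquad\calT_{RW,W'}=\calT_{W,R^\dag W'}.
\end{equation}
A \emph{dilation} of $\calE$ is an isometry $V$ with $\calE=\calT_{V,V}$. An ancilla of dimension $D$ always suffices.

For $W=\sum_iK_i\otimes\ket i$ and $\tau\sqsupseteq0$, let $M_\tau(W)$ be the matrix whose $i$-th row lists the entries of $K_i\sqrt\tau$. Then
\begin{equation}\label{eq:M}
\begin{gathered}
M_\tau(W)M_\tau(W)^\dag=\tr_{\HB}(W\tau W^\dag),\\
M_\tau(W)^\dag M_\sigma(W)=\big[(\calT_{W,W}\otimes\mathcal I)\big(\kett{\sqrt\sigma}\bbra{\sqrt\tau}\big)\big]^{\mathrm T}.
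\end{gathered}
\end{equation}

We use one property of quantum combs~\cite{CDP09}. An $n$-query algorithm is described by a tester, which is a positive linear map sending every $n$-comb to a probability distribution. Its output distribution on an isometry $V$ is the image of $(\kett V\bbra V)^{\otimes n}$.

\subsection{The noise profile}

Fix $\calE$ and a dilation $V$. Write $\Phi=\Phi_\calE$ and $\omega(\tau)\coloneqq\tr_{\HB}(V\tau V^\dag)$. The function $\Phi$ is nondecreasing, and
\begin{equation}\label{eq:basic}
\Phi(K\lambda)\leq\sqrt K\,\Phi(\lambda)\quad(K\geq1),\qquad\min\big\{1,\sqrt{\lambda/\lambda_0}\big\}\leq\Phi(\lambda)\leq1.
\end{equation}
For the lower bound, note that $VV^\dag\sqsubseteq I$ gives $\omega(I/d_1)\sqsubseteq\lambda_0I$.

For $\tau\sqsupseteq0$, not necessarily normalized, define
\[
X_\lambda(\tau)\coloneqq\big(I+\omega(\tau)/\lambda\big)^{1/2},\qquad
H_\lambda(\tau)\coloneqq V^\dag X_\lambda(\tau)^{-1}V,\qquad
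g_\lambda(\tau)\coloneqq2\lambda\tr\big(X_\lambda(\tau)-I\big).
\]
We omit $\lambda$ when it is fixed. Informally, $\bra\psi H(\tau)\ket\psi$ is the weight that the input $\psi$ puts on environment directions that $\tau$ excites only weakly.

Neither $H$ nor $g$ depends on the dilation. The map $X$ is operator monotone and operator concave in $\tau$. Hence $0\sqsubseteq H\sqsubseteq I$, and $H$ decreases when $\tau$ increases or $\lambda$ decreases. The function $g$ is increasing and concave, with $g(0)=0$ and gradient $H(\tau)$.

\begin{lemma}\label{lem:duality}
The following hold.
\begin{enumerate}
\item[(a)] For every $\tau\sqsupseteq0$, $\tr(\tau H(\tau))\leq g(\tau)\leq2\Phi(\lambda)\max\{1,\tr\tau\}$.
\item[(b)] For every state $\tau$, $\Phi(\lambda)\leq3\|H(\tau)\|$.
\item[(c)] For some state $\tau$, $\|H(\tau)\|\leq\Phi(\lambda)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $p_i$ be the eigenvalues of $\omega(\tau)$ and $x_i=\sqrt{1+p_i/\lambda}$. Then $t(\tau)\coloneqq\tr(\tau H(\tau))=\sum_ip_i/x_i$ and $g(\tau)=\sum_i2p_i/(1+x_i)$. Comparing terms gives
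\[
t(\tau)\leq g(\tau)\leq2t(\tau),\qquad t(\tau)\leq\tr f_\lambda(\omega(\tau))\leq\sqrt2\,t(\tau).
\]
This proves (a) for states. Monotonicity of $g$ covers $\tr\tau\leq1$, and concavity covers $\tr\tau\geq1$.

For states $\tau,\sigma$, concavity gives $g(\sigma)\leq g(\tau)+\tr(H(\tau)(\sigma-\tau))\leq t(\tau)+\|H(\tau)\|\leq2\|H(\tau)\|$. Since $\tr f_\lambda(\omega(\sigma))\leq\sqrt2g(\sigma)$, this proves (b).

At a state $\tau$ maximizing $g$, we have $\tr(H(\tau)(\sigma-\tau))\leq0$ for all states $\sigma$. Thus $\|H(\tau)\|\leq t(\tau)\leq\Phi(\lambda)$.
\end{proof}

The next lemma controls random perturbations of $V$ in both of our main proofs.

\begin{lemma}\label{lem:weight}
Let $\lambda\leq\lambda_0$. There is a positive definite $R$ on $\Hanc$ such that, for every $W$,
\begin{equation}\label{eq:weight1}
\|\calT_{W,V}\|_\diamond+\|\calT_{V,W}\|_\diamond+\|\calT_{W,W}\|_\diamond\leq2\Phi(\lambda)+3\|R^{1/2}W\|^2,
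\end{equation}
and, for Gaussian $G:\HA\to\HB\otimes\Hanc$ and every $0\sqsubseteq S\sqsubseteq\lambda I$ on $\Hanc$,
\begin{equation}\label{eq:weight2}
d_2^{-1}\E\|R^{1/2}S^{1/2}G\|^2=O\big(\Phi(\lambda)+\tr S\big).
\end{equation}
\end{lemma}
\begin{proof}
Take $\tau$ from Lemma~\ref{lem:duality}(c). Write $X=X(\tau)$ and $\phi=\Phi(\lambda)$, and set $R=(X^{-1}+\phi I)^{-1}$. Then
\[
\|R^{-1/2}V\|^2\leq2\phi,\qquad I/2\sqsubseteq R\sqsubseteq X,\qquad\|R\|\leq1/\phi.
\]
By~\eqref{eq:T}, the left side of~\eqref{eq:weight1} is at most $2\sqrt{2\phi}\,\|R^{1/2}W\|+2\|R^{1/2}W\|^2$, which proves~\eqref{eq:weight1}.

By Fact~\ref{fact:gauss}, the left side of~\eqref{eq:weight2} is $O(\tr(RS)+\lambda d_1/(d_2\phi))$. The second term is at most $\phi$, because $\phi^2\geq\lambda/\lambda_0$ by~\eqref{eq:basic}. The first satisfies $\tr(RS)\leq\tr S+\lambda\tr(X-I)\leq\tr S+\phi$ by Lemma~\ref{lem:duality}(a).
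\end{proof}

\section{Finding a good input state}

\subsection{The search procedure}

Fix $\lambda>0$ and a target $\delta\geq\lambda d_1/d_2$. We look for a state $\tau$ with $\|H(\tau)\|=O(\delta)$.

Let $\tau\sqsupseteq0$ be supported on $\calS\subseteq\HA$, with $\tr\tau\leq1$. A \emph{$\xi$-estimate of $H(\tau)$ on $\calS$} is an operator $\widehat H$ on $\calS$ with
\begin{equation}\label{eq:estimate}
H(\tau)\sqsubseteq\widehat H\sqsubseteq(1+\xi)H(\tau)+\xi\delta I\quad\text{on }\calS.
\end{equation}
Lemma~\ref{lem:estimate} produces such an estimate at a cost proportional to $\dim\calS$.

For $j\geq0$, put $\xi_j\coloneqq2^{-j-4}$ and $a_j\coloneqq8(1+10\xi_j)$. The procedure $\Design_j(\calS)$ returns $0$ if $\calS=\{0\}$. Otherwise, it sets
\[
b=\dim\calS,\qquad\xi=\xi_j,\qquad h=(1-\xi)a_j\delta,\qquad\calC=\{0\},
\]
and performs the following steps for $i=1,\ldots,1/\xi$.
\begin{enumerate}
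\item Set $\tau\gets\Design_{j+1}(\calC)+\xi\Pi_\calS/b$.
\item If $\tr\tau>1$, abort. Otherwise, obtain a $\xi$-estimate $\widehat H$ of $H(\tau)$ on $\calS$. Let $\Pi$ be its spectral projector for the eigenvalues above $h$.
\item If $\rank\Pi>\xi^3b$, set $\tau\gets\tau+\xi^5\Pi/\rank\Pi$ and return to Step~2.
\item Set $\tau_i\gets\tau$. Choose a subspace $\calC_i\subseteq\calS\cap\calC^\perp$ of dimension at most $\xi^3b$ such that $\widehat H\sqsubseteq hI$ on $\calS\cap\calC_i^\perp$, and abort if there is none. Set $\calC\gets\calC\oplus\calC_i$.
\end{enumerate}
It then returns the average $\xi\sum_i\tau_i$. An abort at any depth stops the whole search.

\subsection{Correctness and cost}

\begin{theorem}\label{thm:design}
Let $\delta\geq\lambda d_1/d_2$ and $0<\beta\leq1/2$. There is a procedure, using $O(\log(1/\beta)D/\lambda)$ queries in expectation, that either rejects or returns a state $\tau$. With probability at least $1-\beta$, both of the following hold:
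\begin{itemize}
\item if it returns $\tau$, then $\|H_\lambda(\tau)\|\leq27\delta$;
\item if $\Phi(\lambda)\leq\delta$, then it does not reject.
\end{itemize}
\end{theorem}
\begin{proof}
Run $\Design_0(\HA)$, and reject if it aborts. Add a nonnegative multiple of $I$ to its output to obtain a state $\tau$. Take a $1$-estimate $\widehat H$ of $H(\tau)$ on $\HA$. Return $\tau$ if $\|\widehat H\|\leq27\delta$, and reject otherwise.

\emph{Cost.} A call at depth $j$ on a space of dimension $b$ takes at most $\xi_j^{-6}$ estimates. It makes at most $1/\xi_j$ recursive calls, each on a space of dimension at most $\xi_j^2b$. The recursion therefore terminates, and the dimensions of all calls at depth $j$ sum to at most
\[
d_1\prod_{i<j}\xi_i\leq d_12^{-j^2/2}.
\]
There are $2^{O((j+1)^2)}$ estimates at depth $j$. Give each of them failure probability $\beta2^{-C(j+1)^2}$, with $C$ large enough that all estimates, including the final one, are correct with probability at least $1-\beta$. By Lemma~\ref{lem:estimate}, the expected number of queries is
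\[
O\Big(\frac{D\log(1/\beta)}{\lambda}\sum_{j\geq0}2^{-j^2/2}\,\xi_j^{-9}(j+1)^2\Big)=O\Big(\frac{D\log(1/\beta)}{\lambda}\Big).
\]

From now on, assume that all estimates are correct. The first assertion then follows from~\eqref{eq:estimate}. For the second, suppose $\Phi(\lambda)\leq\delta$. We show by induction on $\dim\calS$ that $\Design_j(\calS)$ does not abort, and that its output $\tau$ satisfies
\begin{align}
g(\tau)&\geq4\delta(\tr\tau-3\xi_j),\label{eq:pay}\\
H(\tau)&\sqsubseteq a_j\delta I\quad\text{on }\calS.\label{eq:cover}
\end{align}
This suffices, because $2a_0+1=27$. Both statements are trivial for $\calS=\{0\}$.

\emph{The trace stays bounded.} Fix an iteration $i$, and let $\sigma$ be the output of its recursive call. Let $\tau^{(0)}=\sigma+\xi\Pi_\calS/b$ and $\tau^{(l+1)}=\tau^{(l)}+\xi^5u_l$ be the successive values of $\tau$, and put $H^{(l)}=H(\tau^{(l)})$. Each state $u_l$ satisfies $u_l\sqsubseteq\Pi_\calS/(\xi^3b)$. Since $h\geq8\delta$, \eqref{eq:estimate} gives $\tr(u_lH^{(l)})\geq4\delta$. By concavity of $g$ and $H^{(l+1)}\sqsubseteq H^{(l)}$,
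\[
g(\tau^{(l+1)})-g(\tau^{(l)})\geq\xi^5\tr(u_lH^{(l+1)})\geq4\delta\xi^5-\frac{\xi^2}{b}\tr\big(\Pi_\calS(H^{(l)}-H^{(l+1)})\big).
\]
The subtracted terms telescope. By Lemma~\ref{lem:duality}(a), their sum is at most
\[
\frac{\xi^2}{b}\tr(\Pi_\calS H^{(0)})\leq\frac{\xi^2}{b}\tr\big(\Pi_\calS H(\xi\Pi_\calS/b)\big)\leq2\delta\xi.
\]
By induction, $g(\tau^{(0)})\geq g(\sigma)\geq4\delta(\tr\sigma-3\xi/2)$. Since $\tr\tau^{(l)}=\tr\sigma+\xi+l\xi^5$, it follows that every $\tau^{(l)}$ satisfies~\eqref{eq:pay}.

If $m=\tr\tau^{(l)}$ exceeded $1$, then~\eqref{eq:pay} and Lemma~\ref{lem:duality}(a) would give $4(m-3\xi)\leq2m$, that is, $m\leq6\xi<1$. So Step~2 never aborts. By concavity, the average of the $\tau_i$ satisfies~\eqref{eq:pay} as well.

\emph{The subspace $\calC_i$ exists.} By induction, $H(\tau_i)\sqsubseteq H(\sigma)\sqsubseteq a_{j+1}\delta I$ on $\calC$. As $\xi\leq1/16$,
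\[
(1+\xi)a_{j+1}+\xi=8+49\xi+40\xi^2<8+72\xi-80\xi^2=h/\delta.
\]
Thus, in Step~4, $\widehat H-hI$ is negative definite on $\calC$ and has at most $\xi^3b$ positive eigenvalues. By Fact~\ref{fact:inertia}, it is negative semidefinite on a subspace of $\calS$ that contains $\calC$ and has codimension at most $\xi^3b$. The orthogonal complement of this subspace in $\calS$ is a valid $\calC_i$.

\emph{The average covers all of $\calS$.} For a projector $\Pi$ and a number $c>0$,
\begin{equation}\label{eq:linear}
\Pi H(\tau)\Pi\sqsubseteq c\Pi\quad\Longleftrightarrow\quad V\Pi V^\dag\sqsubseteq cX(\tau),
\end{equation}
since both sides say that $\|X(\tau)^{-1/2}V\Pi\|^2\leq c$. Step~4 therefore gives $V(\Pi_\calS-\Pi_{\calC_i})V^\dag\sqsubseteq hX(\tau_i)$. The spaces $\calC_i$ are mutually orthogonal, so $\sum_i\Pi_{\calC_i}\sqsubseteq\Pi_\calS$. Averaging over $i$ and using the operator concavity of $X$, we get
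\[
(1-\xi)V\Pi_\calS V^\dag\sqsubseteq h\,\xi\sum_iX(\tau_i)\sqsubseteq h\,X\Big(\xi\sum_i\tau_i\Big).
\]
By~\eqref{eq:linear} and $h=(1-\xi)a_j\delta$, this is~\eqref{eq:cover}.
\end{proof}

\subsection{Technical lemmas}

In this subsection, $\calS\subseteq\HA$ has dimension $b\geq1$, and $\tau\sqsupseteq0$ is supported on $\calS$ with $\tr\tau\leq1$. We restrict $\calE$ to $\calS$, which replaces $H(\tau)$ by its compression to $\calS$. Define the state
\begin{equation}\label{eq:rho}
\rho\coloneqq\tfrac12\big(\tau+(2-\tr\tau)\Pi_\calS/b\big),\qquad\text{so that}\quad\rho\sqsupseteq\tau/2,\quad\rho\sqsupseteq\Pi_\calS/(2b).
\end{equation}

\begin{lemma}\label{lem:probe}
Let $0<\theta\leq1$, $t\geq1$, and let $k\geq0$ be an integer. With $k+O(tbd_2/(\theta^2\lambda))$ queries in expectation, one can produce a classical matrix $Y$ and $k$ copies of $\kett{V\sqrt\rho}$. Here $V$ is a random dilation of the restricted channel with ancilla dimension $bd_2$, and the law of $(V,Y)$ does not depend on $k$. With probability at least $1-e^{-t}$,
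\[
\|Y-M_\tau(V)\|\leq\theta\sqrt\lambda.
\]
On this event, $(I+YY^\dag/\lambda)^{-1/2}$ is within a factor $1+\theta$ of $X(\tau)^{-1}$.
\end{lemma}
\begin{proof}
Draw $k'$ from the Poisson distribution with mean $\nu$, and apply the channel to $k+k'$ copies of $\kett{\sqrt\rho}$. By Fact~\ref{fact:purify}, the outputs can be converted into $k+k'$ copies of $\kett{V\sqrt\rho}$ for a Haar-random dilation $V$. Apply Fact~\ref{fact:poisson} to $k'$ of them. After absorbing the phase into $V$, the outcome is $V\sqrt\rho+G/\sqrt\nu$.

Let $Y=M_\tau(V+G\rho^{-1/2}/\sqrt\nu)$. Then $\sqrt\nu\,(Y-M_\tau(V))$ is a $bd_2\times bd_2$ Gaussian matrix multiplied by a matrix of norm $\|\rho^{-1/2}\tau^{1/2}\|\leq\sqrt2$. By Fact~\ref{fact:gauss}, some $\nu=O(tbd_2/(\theta^2\lambda))$ suffices. The last claim follows from~\eqref{eq:M}, Fact~\ref{fact:ridge}, and the operator monotonicity of $x\mapsto-x^{-1/2}$.
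\end{proof}

\begin{lemma}\label{lem:estimate}
Let $\delta\geq\lambda d_1/d_2$, $0<\xi\leq1$ and $0<\beta\leq1/2$. A $\xi$-estimate of $H(\tau)$ on $\calS$ can be obtained with probability at least $1-\beta$, using $O(\xi^{-3}\log(1/\beta)\,bd_2/\lambda)$ queries in expectation.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:probe} with $\theta=\xi/20$, $t=\ln(2/\beta)$, and $k$ Poisson with mean $\nu$. Put $Q=(I+YY^\dag/\lambda)^{-1/2}$. When that lemma succeeds, $H'\coloneqq V^\dag QV$ is within a factor $1+\theta$ of $H(\tau)$ on $\calS$.

Measure the ancilla of each of the $k$ copies with $\{Q,I-Q\}$. Keep only the reference systems of the copies that give the first outcome. Their number is Poisson with mean $\nu\tr(\rho H')$, and each is in the state proportional to $(\sqrt\rho H'\sqrt\rho)^{\mathrm T}$. This operator is purified by $\kett{\sqrt{H'}\sqrt\rho}$. Applying Facts~\ref{fact:purify} and~\ref{fact:poisson} and multiplying the outcome by $\rho^{-1/2}$, we obtain
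\[
Z=U\sqrt{H'}+G\rho^{-1/2}/\sqrt\nu,
\]
where $U$ is unitary and $G$ is a $b\times b$ Gaussian matrix.

By~\eqref{eq:rho} and Fact~\ref{fact:gauss}, for some $\nu=O(tb^2/(\theta^3\delta))$ the last term has norm at most $\theta\sqrt{\theta\delta}$ with probability at least $1-e^{-t}$. By Fact~\ref{fact:ridge}, $\theta\delta I+Z^\dag Z$ is then within a factor $(1+\theta)^2$ of $\theta\delta I+H'$. Hence $\widehat H\coloneqq(1+\theta)^3(\theta\delta I+Z^\dag Z)$ satisfies
\[
H(\tau)\sqsubseteq\widehat H\sqsubseteq(1+\theta)^6\big(H(\tau)+\theta\delta I\big)\quad\text{on }\calS,
\]
which implies~\eqref{eq:estimate}. The cost is as stated because $b^2/\delta\leq bd_2/\lambda$.
\end{proof}

\section{Tomography of an arbitrary channel}

\begin{theorem}\label{thm:upper}
There is an algorithm that makes at most $n$ queries to an arbitrary channel $\calE$ and, with probability at least $0.9$, outputs a channel $\widehat\calE$ and a number $\widehat\varepsilon$ with $\|\widehat\calE-\calE\|_\diamond\leq\widehat\varepsilon\leq O(\Phi_\calE(D/n))$.
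\end{theorem}
\begin{proof}
Put $\lambda_k=4^{-k}\lambda_0$. Let $J$ be the largest integer with $C_1D/\lambda_J\leq n$, for a large universal constant $C_1$. If $J<0$, then $\Phi(D/n)=\Omega(1)$ by~\eqref{eq:basic}, and we output any channel together with $\widehat\varepsilon=2$. Otherwise, let $\lambda=\lambda_J$. By~\eqref{eq:basic}, $\Phi(\lambda)=O(\Phi(D/n))$.

\emph{Choosing the input.} Start with $\delta_0=1$ and $\tau_0=I/d_1$. For $k=1,\ldots,J$, run Theorem~\ref{thm:design} with parameters $\lambda_k$, $\delta_{k-1}/2$ and $\beta=2^{k-J}/100$. This is allowed because $\delta_{k-1}/2\geq2^{-k}\geq\lambda_kd_1/d_2$. If it returns $\tau$, set $(\delta_k,\tau_k)=(\delta_{k-1}/2,\tau)$. If it rejects, keep the previous pair.

The expected cost is $O(\sum_k(J-k+1)D/\lambda_k)=O(D/\lambda)$, and all runs succeed with probability at least $0.98$. In that case, for all $k$,
\[
\|H_{\lambda_k}(\tau_k)\|\leq27\delta_k,\qquad\delta_k\leq2\Phi(\lambda_k).
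\]
Indeed, both hold at $k=0$, where $\Phi(\lambda_0)=1$. After a rejection, $H_{\lambda_k}\sqsubseteq H_{\lambda_{k-1}}$ preserves the first inequality, and $\Phi(\lambda_k)>\delta_{k-1}/2$ gives the second. Otherwise, Theorem~\ref{thm:design} gives the first, and $\delta_k\leq\Phi(\lambda_{k-1})\leq2\Phi(\lambda_k)$.

Write $(\delta,\tau)=(\delta_J,\tau_J)$. By Lemma~\ref{lem:duality}(b), we have $\delta/2\leq\Phi(\lambda)\leq81\delta$.

\emph{Choosing the environment subspace.} Apply Lemma~\ref{lem:probe} with $\calS=\HA$, $\theta=1/2$, $t=5$, and $k$ Poisson with mean $\nu=2D/\lambda$. Suppose that it succeeds. Let $P$ be the spectral projector of $YY^\dag$ for the eigenvalues above $\lambda$. Then
\[
I-P\sqsubseteq\sqrt2\,(I+YY^\dag/\lambda)^{-1/2}\sqsubseteq3X(\tau)^{-1}.
\]
By Weyl's inequality, $\omega(\tau)$ has at least $\rank P$ eigenvalues above $\lambda/4$. Therefore
\begin{equation}\label{eq:P}
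\|(I-P)V\|^2\leq81\delta,\qquad\lambda\rank P\leq4\Phi(\lambda).
\end{equation}

\emph{Estimating the channel.} Apply Fact~\ref{fact:poisson} to the remaining $k$ copies. Multiply the outcome by $P$ on the left and by $\rho^{-1/2}$ on the right. Up to a global phase, this gives
\[
\widehat V=PV+W,\qquad W=PG\rho^{-1/2}/\sqrt\nu,
\]
where $G$ is Gaussian and independent of $(V,P)$. Since $PW=W$, \eqref{eq:T} gives
\[
\calT_{\widehat V,\widehat V}-\calE=\calT_{W,V}+\calT_{V,W}+\calT_{W,W}-\calT_{(I-P)V,(I-P)V}.
\]
Take $R$ from Lemma~\ref{lem:weight}. As $\|\rho^{-1}\|/\nu\leq\lambda/d_2$, we have $\|R^{1/2}W\|^2\leq d_2^{-1}\|R^{1/2}(\lambda P)^{1/2}G\|^2$. By~\eqref{eq:weight1}, \eqref{eq:weight2} and~\eqref{eq:P},
\[
\E_G\|\calT_{\widehat V,\widehat V}-\calE\|_\diamond=O(\delta+\Phi(\lambda))=O(\delta).
\]

Let $\widehat\calE$ be a channel nearest to $\calT_{\widehat V,\widehat V}$ in diamond norm. This at most doubles the error. By Markov's inequality, the error is at most $\widehat\varepsilon\coloneqq C_2\delta$ with probability at least $0.99$, for a universal constant $C_2$.

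Finally, the expected total number of queries is $O(D/\lambda)$, which is at most $n/100$ when $C_1$ is large. We stop with an arbitrary output if more than $n$ queries would be needed. The total failure probability is at most $0.02+e^{-5}+0.01+0.01<0.1$.
\end{proof}

\section{Hardness around an arbitrary channel}

\subsection{Hard instance}

Let $d_2\geq64$, $\lambda=D/n$ and $\gamma=10^{-3}$. Fix a dilation $V$ of $\calE$ with ancilla dimension $D$, and a state $\tau$ attaining $\uPhi_\calE(\lambda)$. We work in an eigenbasis of $\omega(\tau)$, with eigenvalues $p_1\geq\cdots\geq p_D$.

Since $r_0/D\leq2/d_2^2+1/d_2<1/50$, the integer $m\coloneqq\lfloor D/(50r_0)\rfloor$ is positive. The integer $s\coloneqq mr_0$ then lies in $[D/100,D/50]$. Split the first $s$ basis vectors into $m$ consecutive blocks of size $r_0$, spanning $\mathcal H_1,\ldots,\mathcal H_m$. Define
\[
\pi_b\coloneqq p_{br_0},\qquad q_b\coloneqq\gamma^2\min\{\pi_b,\lambda\},\qquad\Sigma\coloneqq r_0\sum_{b=1}^mf_\lambda(\pi_b),\qquad\zeta\coloneqq r_0\sum_{b=1}^mq_b.
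\]
The terms of the sum defining $\uPhi_\calE(\lambda)$ are nonincreasing, and the first $s$ of them add up to at most $2\Sigma$. Hence
\begin{equation}\label{eq:params}
\uPhi_\calE(\lambda)/200\leq\Sigma\leq\Phi_\calE(\lambda),\qquad\sqrt{\pi_bq_b}=\gamma f_\lambda(\pi_b),\qquad\zeta\leq\gamma^2\Sigma.
\end{equation}
We assume $\Sigma>0$, since otherwise there is nothing to prove.

For each $b$, choose a subspace $\calK_b\subseteq\HB\otimes\mathcal H_b$ orthogonal to the image of $V$, of dimension
\[
k\coloneqq r_0d_2-d_1\geq\max\{d_1,r_0d_2/2\}.
\]
Let $\Delta=(\Delta_1,\ldots,\Delta_m)$ consist of independent Haar-random isometries $\Delta_b:\HA\to\calK_b$, and put
\[
W\coloneqq\sum_{b=1}^m\sqrt{r_0q_b}\,\Delta_b,\qquad V_\Delta\coloneqq\sqrt{1-\zeta}\,V+W,\qquad\calF_\Delta\coloneqq\calT_{V_\Delta,V_\Delta}.
\]
We have $V^\dag W=0$ and $W^\dag W=\zeta I$, so $\calF_\Delta$ is a channel.

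Let $\upsilon=I/d_1$. Let $Z$ be the $s\times D$ matrix formed by the first $s$ rows of $\sqrt{r_0}\,M_\upsilon(\sum_b\Delta_b)$. Its row blocks $Z_b$ satisfy $\|Z_b\|_F^2=r_0$.

\subsection{Hardness of tomography}

\begin{theorem}\label{thm:lower}
Let $d_2\geq64$. For every $\calE$, $n$ and $n$-query algorithm, there is a channel $\calF\in\calN(\calE,n)$ on which the algorithm has diamond norm error $\Omega(\uPhi_\calE(D/n))$ with probability more than $1/2$.
\end{theorem}
\begin{proof}
Run the algorithm on the random channel $\calF_\Delta$, and let $\widehat\calE$ be its output. We show that an accurate output would reveal a small subspace close to the rows of $Z$, and that $n$ queries cannot find such a subspace.

\emph{From the estimate to a subspace.} For a linear map $\calF$, put
\[
A(\calF)\coloneqq\big[(\calF\otimes\mathcal I)\big(\kett{\sqrt\upsilon}\bbra{\sqrt\tau}\big)\big]^{\mathrm T}.
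\]
Then $\|A(\calF)\|_1\leq\|\calF\|_\diamond$, and $A(\calF_\Delta)=M_\tau(V_\Delta)^\dag M_\upsilon(V_\Delta)$ by~\eqref{eq:M}.

Let $\pi$ and $q$ be the $s\times s$ diagonal matrices with entries $\pi_b$ and $q_b$ on block $b$. The rows of $M_\tau(V)$ are orthogonal, with squared norms $p_i$. Form an $s\times D$ matrix $T$ from its first $s$ rows by multiplying row $i$ in block $b$ by $\sqrt{\pi_b}/p_i$, or by $0$ if $\pi_b=0$. Then $\|T\|\leq1$ and $TM_\tau(V)^\dag=(\sqrt\pi\;\;0)$. With $\alpha=\sqrt{1-\zeta}\geq0.99$,
\[
TA(\calF_\Delta)=\big(\alpha(\sqrt\pi\;\;0)+TM_\tau(W)^\dag\big)\big(\alpha M_\upsilon(V)+M_\upsilon(W)\big).
\]
Only the first $s$ columns of the left factor can be nonzero.

Let $\Pi$, acting on the right, project onto the span of the rows of $TA(\widehat\calE)$ and the first $s$ rows of $M_\upsilon(V)$. It depends only on $\widehat\calE$ and has rank at most $2s$. Moreover,
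\[
TA(\calF_\Delta-\widehat\calE)(I-\Pi)=\alpha\sqrt{\pi q}\,Z(I-\Pi)+TM_\tau(W)^\dag M_\upsilon(W)(I-\Pi).
\]
The last term has trace norm at most $\|M_\tau(W)\|_F\|M_\upsilon(W)\|_F=\zeta$. Pairing the first term with $Z^\dag/\|Z\|$ and using~\eqref{eq:params}, we obtain
\begin{equation}\label{eq:separation}
\|\calF_\Delta-\widehat\calE\|_\diamond\geq\frac{0.99\,\gamma}{\|Z\|}\Big(\Sigma-\sum_bf_\lambda(\pi_b)\|Z_b\Pi\|_F^2\Big)-\gamma^2\Sigma.
\end{equation}

\emph{The subspace misses most of each block.} Fix $b$ and condition on the other blocks. Then
\[
V_\Delta=\sqrt{1-r_0q_b}\,V'+\sqrt{r_0q_b}\,\Delta_b,
\]
where $V'$ is a fixed isometry whose image is orthogonal to $\calK_b$. A query to $V_\Delta$ simulates a query to $\calF_\Delta$. Apply Lemma~\ref{lem:comb} with $d_1(d_1+k)=r_0D$ and $nr_0q_b\leq\gamma^2r_0D$. For every $\Delta_b$, the law of $\widehat\calE$ is then at most $e^{2\gamma r_0D}$ times one fixed probability distribution. Together with Lemma~\ref{lem:haar}, this gives
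\[
\E\exp\big(D\|Z_b\Pi\|_F^2/8\big)\leq e^{2\gamma r_0D}\,2^{2sr_0}.
\]
By Jensen's inequality,
\[
\E\|Z_b\Pi\|_F^2\leq r_0\big(16\gamma+16(\ln2)\,s/D\big)\leq r_0/4.
\]

\emph{Conclusion.} By Markov's inequality, the sum over $b$ in~\eqref{eq:separation} is at most $3\Sigma/4$ with probability at least $2/3$. By Lemma~\ref{lem:haar}, $\|Z\|\leq40$ with probability at least $9/10$. By Lemma~\ref{lem:member}, $\calF_\Delta\in\calN(\calE,n)$ with probability at least $19/20$. These three events hold together with probability more than $1/2$, and then
\[
\|\calF_\Delta-\widehat\calE\|_\diamond\geq\gamma\Sigma\,(0.99/160-\gamma)\geq\gamma\Sigma/200.
\]
Averaging over $\Delta$ and using~\eqref{eq:params} completes the proof.
\end{proof}

\subsection{Technical lemmas}

\begin{lemma}[cf.~\cite{CZY26}]\label{lem:comb}
Let $V_0$ be an isometry on $\HA$, let $\calK$ be a space of dimension $k\geq d_1$ orthogonal to its image, and let $0\leq\varepsilon<1$. Put $L=d_1(d_1+k)$. There is an $n$-comb $\Gamma$ such that, for every isometry $\Delta_0:\HA\to\calK$, the isometry $V_1=\sqrt{1-\varepsilon^2}\,V_0+\varepsilon\Delta_0$ satisfies
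\[
(\kett{V_1}\bbra{V_1})^{\otimes n}\sqsubseteq\exp\big(2\sqrt{n\varepsilon^2L}\big)\,\Gamma.
\]
\end{lemma}
\begin{proof}
We may assume $\varepsilon>0$. Write $\kett{V_1}^{\otimes n}=\sum_{i=0}^n\sqrt{w_i}\ket{v_i}$, where
\[
w_i=\binom ni\varepsilon^{2i}(1-\varepsilon^2)^{n-i},\qquad
\ket{v_i}=\binom ni^{-1/2}\sum_{S\subseteq[n],\,|S|=i}\kett{\Delta_0}^{\otimes S}\otimes\kett{V_0}^{\otimes[n]\setminus S}.
\]
Let $\Gamma_i$ be the average of $\ket{v_i}\bra{v_i}$ over Haar-random $\Delta_0$. By~\cite[Lemma 3.3]{CZY26}, $\Gamma_i$ is an $n$-comb. By~\cite[Lemmas 3.5 and 3.6, Fact 5.2]{CZY26}, $\ket{v_i}\bra{v_i}\sqsubseteq\binom{L+i-1}{i}\Gamma_i$ for every $\Delta_0$.

For $u>0$, the Cauchy--Schwarz inequality now gives
\[
(\kett{V_1}\bbra{V_1})^{\otimes n}\sqsubseteq\Big(\sum_iw_i(1+u)^i\Big)\sum_i(1+u)^{-i}\binom{L+i-1}{i}\Gamma_i.
\]
The right side is a convex combination of $n$-combs multiplied by a scalar. This scalar is at most $(1+\varepsilon^2u)^n(1+1/u)^L\leq\exp(n\varepsilon^2u+L/u)$. Take $u=\sqrt{L/(n\varepsilon^2)}$.
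\end{proof}

\begin{lemma}\label{lem:haar}
There is a coupling of $\Delta$ with independent Gaussian matrices $G_b:\HA\to\HB\otimes\mathcal H_b$ such that $\Delta_b=\kappa^{-1}\E[G_b\mid\Delta]$, where $\kappa^2\geq r_0d_2/4$. Consequently, $\E\|Z\|\leq4$, and for every fixed projector $\Pi$,
\[
\E\exp\big(D\|Z_b\Pi\|_F^2/8\big)\leq2^{r_0\rank\Pi}.
\]
\end{lemma}
\begin{proof}
The component $G$ of $G_b$ in $\calK_b$ is a $k\times d_1$ Gaussian matrix, and the other component is centered and independent of it. In the polar decomposition $G=\Delta_b|G|$, the factor $\Delta_b$ is Haar-random and independent of $|G|$, and $\E|G|=\kappa I$ for some $\kappa>0$.

We have $\E\tr|G|^2=kd_1$ and $\E\tr|G|^4=kd_1(k+d_1)$. H\"older's inequality therefore gives $\kappa^2\geq k^2/(k+d_1)\geq k/2\geq r_0d_2/4$.

It follows that $Z=c\,\E[G'\mid\Delta]$, where $G'$ is an $s\times D$ Gaussian matrix and $c\leq2/\sqrt D$. Both consequences follow from Jensen's inequality. For the first, Fact~\ref{fact:gauss} gives $\E\|G'\|\leq\sqrt2(\sqrt s+\sqrt D)\leq2\sqrt D$. For the second, $\E\exp(\|G'_b\Pi\|_F^2/2)=2^{r_0\rank\Pi}$.
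\end{proof}

\begin{lemma}\label{lem:member}
With probability at least $19/20$, we have $\calF_\Delta\in\calN(\calE,n)$.
\end{lemma}
\begin{proof}
(N1) Every block with $q_b>0$ lies in the support of $\omega(\tau)$, and hence in that of $\omega(I)$. So $V_\Delta$ uses no ancilla direction that $V$ does not use.

(N2) For an input state $\sigma$ and an operator $U:\HA\to\HB\otimes\Hanc$, write $\psi(U)=\tr f_\mu(\tr_{\HB}(U\sigma U^\dag))$. The function $f_\mu$ is increasing and concave, with $f_\mu(0)=0$. Thus $\tr f_\mu$ is monotone and, by Rotfel'd's inequality~\cite{Bha97}, subadditive on positive semidefinite operators. Since $(U+U')\sigma(U+U')^\dag\sqsubseteq2U\sigma U^\dag+2U'\sigma U'^\dag$,
\[
\psi(U+U')\leq2\psi(U)+2\psi(U').
\]
The $b$-th diagonal block of $\tr_{\HB}(W\sigma W^\dag)$ has size $r_0$ and trace $r_0q_b$. By concavity and $f_\mu(\gamma^2x)\leq\gamma f_\mu(x)$,
\[
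\psi(W)\leq r_0\sum_bf_\mu(q_b)\leq\gamma\,r_0\sum_bf_\mu(\pi_b)\leq\gamma\Phi_\calE(\mu).
\]
Apply these bounds to $V_\Delta=\sqrt{1-\zeta}\,V+W$ and to $\sqrt{1-\zeta}\,V=V_\Delta-W$, and maximize over $\sigma$. We get
\[
\tfrac12(1-\zeta-2\gamma)\,\Phi_\calE(\mu)\leq\Phi_{\calF_\Delta}(\mu)\leq2(1+\gamma)\,\Phi_\calE(\mu).
\]

(N3) If $\lambda>\lambda_0$, then $\Phi_\calE(\lambda)=1$ and the condition is automatic. Otherwise, \eqref{eq:weight1} gives
\[
\|\calF_\Delta-\calE\|_\diamond\leq\zeta+2\Phi_\calE(\lambda)+3\|R^{1/2}W\|^2.
\]
Put $S=q\oplus0$, so that $S\sqsubseteq\lambda I$ and $\tr S=\zeta\leq\Phi_\calE(\lambda)$. By Lemma~\ref{lem:haar}, Jensen's inequality and~\eqref{eq:weight2},
\[
\E\|R^{1/2}W\|^2\leq4d_2^{-1}\E\|R^{1/2}S^{1/2}G\|^2=O(\Phi_\calE(\lambda)).
\]
For large $C_0$, Markov's inequality gives (N3) with probability at least $19/20$.
\end{proof}

\section{Proofs of the corollaries}

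\begin{proof}[Proof of Corollary~\ref{cor:agnostic}]
On a purification of any $\tau$, the output of $\calE\otimes\mathcal I$ is within trace norm $\eta_r$ of a state of rank at most $r$. Hence $\sum_{i>r}p_i(\tau)\leq\eta_r$. By the Cauchy--Schwarz inequality, $\Phi_\calE(\lambda)\leq\eta_r+\sqrt{r\lambda}$.

For the last claim, replace $\widehat\calE$ by a nearest channel of Kraus rank at most $r$. Its distance from $\calE$ is at most $\eta_r+2\|\widehat\calE-\calE\|_\diamond$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:instance}]
The upper bound follows from Theorem~\ref{thm:upper} and (N2). By Theorem~\ref{thm:lower}, it remains to compare the two profiles at $\lambda=D/n$. Clipping changes only the first $r_0-1$ terms, so
\[
\Phi_\calE(\lambda)-\uPhi_\calE(\lambda)\leq\sqrt{(r_0-1)\lambda}\leq d_1\sqrt{2/n}.
\]
If $d_2\geq2d_1$, then $r_0=1$ and the profiles coincide.

Now let $d_1=d_2$, so that $r_0=2$, and put $u=\max_\tau(1-p_1(\tau))$. Since $f_\lambda(p)\geq pf_\lambda(1)$ on $[0,1]$, we have $\uPhi_\calE(\lambda)\geq uf_\lambda(1)$. Also $\Phi_\calE(\lambda)\leq\uPhi_\calE(\lambda)+f_\lambda(1)$. It therefore suffices to show that $u=\Omega(1)$.

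By the minimax theorem, some ancilla state $Q$ satisfies $V^\dag QV\sqsupseteq(1-u)I$. Its largest eigenvalue is at least $1-u$, so $Q\sqsubseteq\ket e\bra e+uI$ for a unit vector $e$. Thus $K=\bra eV$ satisfies $K^\dag K\sqsupseteq(1-2u)I$. Writing $K=U|K|$ with $U$ unitary, we obtain
\[
\|V-U\otimes\ket e\|^2=2\,\|I-|K|\|\leq4u.
\]
So $\calE$ is within diamond distance $4\sqrt u$ of a unitary channel, which forces $u=\Omega(1)$.
\end{proof}

\section{Auxiliary facts}

\begin{fact}[Random purification~\cite{TWZ25}; see also~\cite{PSTW25}]\label{fact:purify}
For all $a$ and $k$, there is a channel with the following property. For every state $\sigma$ on $\mathbb C^a$, with purification $\ket\psi\in\mathbb C^a\otimes\mathbb C^a$, it maps $\sigma^{\otimes k}$ to $\E_U(U\ket\psi\bra\psi U^\dag)^{\otimes k}$. Here $U$ is Haar-random on the purifying system.
\end{fact}

\begin{fact}\label{fact:poisson}
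Let $\nu>0$ be known and let $v$ be an unknown vector. Given a Poisson number, with mean $\nu\|v\|^2$, of copies of $v/\|v\|$, one can sample $e^{i\varphi}v+G/\sqrt\nu$. Here $\varphi$ is uniform and $G$ is an independent Gaussian vector.
\end{fact}
\begin{proof}
Embed $k$ copies in the $k$-particle sector of the bosonic Fock space. The Poisson mixture is the coherent state with amplitude $e^{i\varphi}\sqrt\nu\,v$, averaged over $\varphi$. Heterodyne measurement of a coherent state returns its amplitude plus a Gaussian vector.
\end{proof}

\begin{fact}\label{fact:gauss}
Let $A$ be fixed and let $G$ be Gaussian with $l$ columns. Then $\E\|AG\|\leq\sqrt2(\|A\|_F+\sqrt l\,\|A\|)$, and $\|AG\|$ exceeds its mean by more than $\sqrt t\,\|A\|$ with probability at most $e^{-t}$. In particular, $\E\|AG\|^2=O(\|A\|_F^2+l\|A\|^2)$.
\end{fact}
\begin{proof}
By unitary invariance, we may take $A$ real and diagonal. Apply the Chevet--Gordon inequality to the real and imaginary parts of $G$, and then Gaussian concentration (see, e.g.,~\cite{Ver18}).
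\end{proof}

\begin{fact}\label{fact:ridge}
If $\|Y-M\|\leq\theta\sqrt\mu$, then $\mu I+YY^\dag$ and $\mu I+MM^\dag$ are within a factor $(1+\theta)^2$.
\end{fact}
\begin{proof}
For every $v$, the vectors $(\sqrt\mu\,v,Y^\dag v)$ and $(\sqrt\mu\,v,M^\dag v)$ differ by at most $\theta$ times the norm of either one.
\end{proof}

\begin{fact}\label{fact:inertia}
Suppose a Hermitian operator $A$ has at most $k$ positive eigenvalues and is negative definite on $\calC$. Then $A$ is negative semidefinite on some subspace of codimension at most $k$ that contains $\calC$.
\end{fact}
\begin{proof}
Let $\calC'=(A\calC)^\perp$. As the form of $A$ is nondegenerate on $\calC$, the whole space is the direct sum of $\calC$ and $\calC'$, and the form has no cross terms between them. On $\calC'$ it has at most $k$ positive eigenvalues. So it is negative semidefinite on a subspace $\calC''\subseteq\calC'$ of codimension at most $k$ in $\calC'$. Take $\calC+\calC''$.
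\end{proof}

\begin{thebibliography}{PSTW25}

\bibitem[Bha97]{Bha97}
R.~Bhatia.
\newblock \emph{Matrix Analysis}.
\newblock Springer, 1997.

\bibitem[BK13]{BK13}
D.~Berend and A.~Kontorovich.
\newblock A sharp estimate of the binomial mean absolute deviation with applications.
\newblock \emph{Statistics \& Probability Letters}, 83, 2013.

\bibitem[CCLY19]{CCLY19}
M.~B. Cohen, B.~Cousins, Y.~T. Lee, and X.~Yang.
\newblock A near-optimal algorithm for approximating the John ellipsoid.
\newblock In \emph{COLT}, 2019.

\bibitem[CDP09]{CDP09}
G.~Chiribella, G.~M. D'Ariano, and P.~Perinotti.
\newblock Theoretical framework for quantum networks.
\newblock \emph{Physical Review A}, 80:022339, 2009.

\bibitem[CGO+26]{CGO26}
K.~Chen, F.~Girardi, A.~Oufkir, N.~Yu, and Z.~Zhang.
\newblock Quantum channel tomography: optimal bounds and a Heisenberg-to-classical phase transition.
\newblock arXiv:2604.17369, 2026.

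\bibitem[Cla95]{Cla95}
K.~L. Clarkson.
\newblock Las Vegas algorithms for linear and integer programming when the dimension is small.
\newblock \emph{Journal of the ACM}, 42, 1995.

\bibitem[CO26a]{CO26a}
K.~Chen and A.~Oufkir.
\newblock Near-optimal incoherent tomography of low-rank quantum channels.
\newblock arXiv:2609.23752, 2026.

\bibitem[CO26b]{CO26b}
K.~Chen and A.~Oufkir.
\newblock Quantum channel tomography: optimal bounds in the near-boundary regime.
\newblock arXiv:2611.03639, 2026.

\bibitem[CYZ25]{CYZ25}
K.~Chen, N.~Yu, and Z.~Zhang.
\newblock Quantum channel tomography and estimation by local test.
\newblock arXiv preprint, 2025.

\bibitem[CZY26]{CZY26}
K.~Chen, Z.~Zhang, and N.~Yu.
\newblock Optimal lower bound for quantum channel tomography in away-from-boundary regime.
\newblock arXiv:2601.10683, 2026.

\bibitem[HHJ+17]{HHJ17}
J.~Haah, A.~W. Harrow, Z.~Ji, X.~Wu, and N.~Yu.
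\newblock Sample-optimal tomography of quantum states.
\newblock \emph{IEEE Transactions on Information Theory}, 63, 2017.

\bibitem[HKOT23]{HKOT23}
J.~Haah, R.~Kothari, R.~O'Donnell, and E.~Tang.
\newblock Query-optimal estimation of unitary channels in diamond distance.
\newblock In \emph{FOCS}, 2023.

\bibitem[HLY26]{HLY26}
E.~He, Z.~Li, and Y.~Yang.
\newblock Query-optimal unitary channel tomography in diamond distance with parallel access.
\newblock arXiv:2609.38145, 2026.

\bibitem[KW60]{KW60}
J.~Kiefer and J.~Wolfowitz.
\newblock The equivalence of two extremum problems.
\newblock \emph{Canadian Journal of Mathematics}, 12, 1960.

\bibitem[MB25]{MB25}
A.~A. Mele and L.~Bittel.
\newblock Optimal learning of quantum channels in diamond distance.
\newblock arXiv:2512.10214, 2025.

\bibitem[OG26]{OG26}
A.~Oufkir and F.~Girardi.
\newblock Improved lower bounds for learning quantum channels in diamond distance.
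\newblock arXiv:2601.04180, 2026.

\bibitem[OW16]{OW16}
R.~O'Donnell and J.~Wright.
\newblock Efficient quantum tomography.
\newblock In \emph{STOC}, 2016.

\bibitem[PSTW25]{PSTW25}
A.~Pelecanos, J.~Spilecki, E.~Tang, and J.~Wright.
\newblock Mixed state tomography reduces to pure state tomography.
\newblock arXiv preprint, 2025.

\bibitem[SSW25]{SSW25}
T.~Scharnhorst, J.~Spilecki, and J.~Wright.
\newblock Optimal lower bounds for quantum state tomography.
\newblock arXiv preprint, 2025.

\bibitem[TWZ25]{TWZ25}
E.~Tang, J.~Wright, and M.~Zhandry.
\newblock Conjugate queries can help.
\newblock arXiv preprint, 2025.

\bibitem[Ver18]{Ver18}
R.~Vershynin.
\newblock \emph{High-Dimensional Probability}.
\newblock Cambridge University Press, 2018.

\end{thebibliography}

\end{document}
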